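\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[A Euclidean Birkhoff--Hopf theorem]{A Euclidean Birkhoff--Hopf theorem for cone-preserving multilinear mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multilinear Birkhoff--Hopf theorem of Gautier and Tudisco bounds the Hilbert distance between two images of a cone-preserving multilinear map by a weighted sum of the distances $d_1,\dots,d_m$ between the arguments. For closed cones in Banach spaces we prove the bound $\tau_0(\|d\|_2+\sum_j\tau_jd_j)$, where $\tau_0,\dots,\tau_m$ are the Birkhoff ratios of the flattenings of the map, and we identify the best norm that can multiply $\tau_0$. For normal cones this gives a Perron--Frobenius theorem that contains their multilinear one. We then consider integral equations with a positive continuous kernel in $\nu$ variables whose flattenings have Birkhoff ratio at most $\tau$. We find the optimal uniqueness threshold for their singular vectors up to a factor that tends to one as $\nu\to\infty$, uniformly in $\tau$. For Euclidean singular vectors the admissible ratio grows from $1/(\nu-1)$ to $(t_*+o(1))/\sqrt\nu$, where the constant $t_*\approx0.84$ is best possible.
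\end{abstract}

\maketitle

\section{Introduction}
A linear map between cones whose image has projective diameter $\Delta$ contracts the Hilbert metric by the factor $\tanh(\Delta/4)$. This is the theorem of Birkhoff \cite{Bi} and Hopf \cite{Ho}; see \cite{EN,LN} for its general form. Gautier and Tudisco \cite{GT} extended it to multilinear maps $f$ of $m$ arguments, in the form
\begin{equation}\label{eq:GT}
d(f(x),f(y))\le\sum_{j=1}^m\kappa_j(f)\,d(x_j,y_j),
\end{equation}
and showed that their mode-$j$ contraction ratios $\kappa_j(f)$ are the least possible coefficients. They deduced a Perron--Frobenius theorem and estimated the ratios by cross-ratios of a kernel. In particular, a positive tensor of order $\nu$ whose flattenings have Birkhoff ratio at most $\tau$ has a unique positive $\ell^p$ singular vector, computed by the power method, when $p-1>(\nu-1)\tau$.

This condition extends the range $p\ge\nu$, which is available without information on cross-ratios \cite{FGH,GTH}. Related contraction arguments have been developed for mixed matrix norms \cite{GHT}, for stochastic tensors of order three \cite{FT} and, recently, for general ray-preserving maps of the orthant \cite{CW}. To our knowledge, the dependence of the cross-ratio condition on $\nu$ has not been improved.

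In this work we show that the terms in \eqref{eq:GT} cannot all be large at once when the flattenings of $f$ have small diameter. If $\tau_0$ is the Birkhoff ratio attached to the image of $f$, and $\tau_j$ that of its $j$-th flattening, then for arbitrary closed cones
\[
d(f(x),f(y))\le\tau_0\Big(\sum_jd(x_j,y_j)^2\Big)^{1/2}+\tau_0\sum_j\tau_j\,d(x_j,y_j).
\]
The right side is within an absolute factor of the best estimate proportional to $\tau_0$. When the $\tau_j$ have a common bound, we compute the best Lipschitz constant of this form for the maximum metric. For singular vectors, the threshold $(\nu-1)\tau$ is replaced by a smaller one for every $\nu\ge3$ and $0<\tau<1$. As $\nu\to\infty$ the new threshold is asymptotic to
\[
t^2+\frac{t\,e^{-t^2/2}}{\int_{-\infty}^te^{-y^2/2}\,dy},\qquad t=\tau\sqrt{\nu-1},
\]
and a symmetric $2\times\dots\times2$ tensor shows that this is asymptotically optimal. For $p=2$, the condition $(\nu-1)\tau<1$ may be replaced by $2(\nu-1)\tau^2<1$, whatever the value of $\nu$.

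The proof reduces every cone to a two-dimensional one, as in the linear theory \cite{EN}, and leads to a problem about dependent random signs. The square root has the same origin as the bound on the total influence of a monotone Boolean function, for which majority is extremal \cite{OD}. The measures that occur are, up to a bias in each coordinate, the strong Santha--Vazirani sources of randomness extraction \cite{GP}. Our variance computation is of a kind familiar from Stein's method \cite{Ch}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:BH} contains the new Birkhoff--Hopf theorem and the computation of its constant. The Perron--Frobenius theorem follows in Section \ref{sec:PF}. In Section \ref{sec:integral} we treat integral operators and prove that the resulting threshold is asymptotically sharp.

\section{Background on cones}\label{sec:background}
A \emph{cone} is a closed convex subset $C$ of a real Banach space such that $\R_+C\subseteq C$ and $C\cap(-C)=\{0\}$. We write $x\preceq y$ if $y-x\in C$. The cone is \emph{normal} if $0\preceq x\preceq y$ implies $\|x\|\le c\|y\|$ for a fixed $c$. Two nonzero elements of $C$ are comparable if each is bounded above by a multiple of the other. The classes of this relation are the \emph{components} of $C$. For $x,y$ in one component $P$ we put
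\[
M(x/y)=\min\{b>0:x\preceq by\},\qquad d(x,y)=\log\big(M(x/y)M(y/x)\big).
\]
The Hilbert distance $d$ is a metric on the unit vectors of $P$, and this metric is complete if $C$ is normal (see \cite{LN} or \cite[Lemma 2.3]{GT}). Diameters always refer to $d$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
M(x/y)=\sup_\phi\frac{\phi(x)}{\phi(y)},
\end{equation}
where $\phi$ runs over the continuous linear functionals that are nonnegative on $C$ and positive on $P$.

Let $C_j\subseteq V_j$ and $\Gamma\subseteq W$ be cones with components $P_j$ and $Q$, and let $\cP=P_1\times\dots\times P_m$. Until the end of Section \ref{sec:BH}, $f\colon V_1\times\dots\times V_m\to W$ is a multilinear map with $f(\cP)\subseteq Q$. We denote by $x[y_j]$ the tuple obtained from $x$ by putting $y_j$ in position $j$. The mode-$j$ ratio of \cite{GT} is
\[
\kappa_j(f)=\sup_{x\in\cP}\tanh\big(\tfrac14\diam\{f(x[y_j]):y_j\in P_j\}\big),
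\]
with $\tanh\infty=1$. By \cite[Theorem 3.4]{GT}, inequality \eqref{eq:GT} holds for all $x,y\in\cP$.

\begin{remark}\label{rem:only}
Nothing better than \eqref{eq:GT} follows, to first order, from the numbers $\kappa_j(f)$ alone. Let $f(x)$ be the entrywise product of the vectors $A_jx_j\in\R^2$, where $A_j$ has diagonal entries $1+\kappa_j$ and off-diagonal entries $1-\kappa_j$. Then $\kappa_j(f)=\kappa_j$. For $x_j=(1,1)$ and $y_j=(e^{\eta w_j},1)$ with $w_j\ge0$, we have $d(f(x),f(y))=\eta\sum_j\kappa_jw_j+o(\eta)$ as $\eta\downarrow0$. We will use instead the quantities by which the ratios are estimated in \cite[Section 5]{GT}.
\end{remark}

\section{Euclidean Birkhoff--Hopf theorem for multilinear maps}\label{sec:BH}
\subsection{The diameters of the flattenings}
Fixing the $j$-th argument of $f$ leaves a positive multilinear map of the other arguments. The next definition measures how much this map depends on the fixed argument.

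\begin{definition}[Flattening diameters]
We set $\Delta_0(f)=\diam f(\cP)$ and, for $1\le j\le m$,
\[
\Delta_j(f)=\sup_{x,y\in\cP}\log\Big(M\big(f(x)/f(x[y_j])\big)\,M\big(f(y)/f(y[x_j])\big)\Big).
\]
For $0\le j\le m$ we write $\tau_j(f)=\tanh(\Delta_j(f)/4)$.
\end{definition}

Taking $x$ and $y$ that differ only in position $j$ gives $\kappa_j(f)\le\min\{\tau_0(f),\tau_j(f)\}$.

\begin{remark}\label{rem:tensor}
Let $K(\xi_0,\dots,\xi_m)$ be a positive array, and let
\[
f(x)(\xi_0)=\sum_{\xi_1,\dots,\xi_m}K(\xi)\prod_{l\ge1}x_l(\xi_l)
\]
act on positive vectors. For $0\le j\le m$, let $\triangle_j(K)$ be the least constant such that
\begin{equation}\label{eq:cross}
K(\xi)K(\xi')\le\triangle_j(K)\,K(\xi[\xi_j'])\,K(\xi'[\xi_j])\qquad\text{for all }\xi,\xi'.
\end{equation}
Multiply \eqref{eq:cross} by $\prod_{l\ge1}x_l(\xi_l)y_l(\xi_l')$ and sum over all indices except $\xi_0,\xi_0'$. The left side becomes $f(x)(\xi_0)f(y)(\xi_0')$. The right side becomes $\triangle_j(K)$ times $f(x[y_j])(\xi_0)f(y[x_j])(\xi_0')$ if $j\ge1$, and $\triangle_0(K)$ times $f(x)(\xi_0')f(y)(\xi_0)$ if $j=0$. Hence $\Delta_j(f)\le\log\triangle_j(K)$ for all $j$.
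\end{remark}

We now introduce the norm that replaces the sum in \eqref{eq:GT}. Fix $\Delta_1,\dots,\Delta_m\in[0,\infty]$ and put $\tau_j=\tanh(\Delta_j/4)$. For a strictly positive probability measure $\mu$ on $\{-1,1\}^m$, the \emph{$j$-odds} are the numbers $\mu(\sigma^{j+})/\mu(\sigma^{j-})$, where $\sigma^{j\pm}$ is $\sigma$ with its $j$-th coordinate set to $\pm1$.

\begin{definition}
Let $\cM$ be the set of those $\mu$ for which, for every $j$, any two $j$-odds differ by a factor of at most $e^{\Delta_j}$. For $w\in\R^m$ let $S_w(\sigma)=\sum_jw_j\sigma_j$ and
\[
\Lambda(w)=\sup_{\mu\in\cM}\E_\mu\big|S_w-\E_\mu S_w\big|.
\]
\end{definition}

The set $\cM$ contains the uniform measure and is invariant under sign changes of the coordinates. Thus $\Lambda$ is an absolute norm, and so it is monotone on $\R^m_+$. For $w\in\R^m_+$ let $N(w)$ be the largest root of
\begin{equation}\label{eq:N}
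N^2=\sum_jw_j^2+N\sum_j\tau_jw_j .
\end{equation}
Clearly $N(w)\le\|w\|_2+\sum_j\tau_jw_j$. For $J\subseteq\{1,\dots,m\}$, the vector $w_J$ agrees with $w$ on $J$ and vanishes elsewhere.

\begin{theorem}[Euclidean Birkhoff--Hopf]\label{thm:main}
With the notation above, the following statements hold.
\begin{enumerate}
\item[(i)] Suppose that $\Delta_j(f)\le\Delta_j$ for $1\le j\le m$. Let $x,y\in\cP$ and $\delta_j=d(x_j,y_j)$. Then, for every $J\subseteq\{1,\dots,m\}$,
\begin{equation}\label{eq:main}
d(f(x),f(y))\le\tau_0(f)\,\Lambda(\delta_J)+\sum_{j\notin J}\kappa_j(f)\,\delta_j .
\end{equation}
\item[(ii)] For every $w\in\R^m_+$,
\[
\tfrac12N(w)\le\Lambda(w)\le N(w)\qquad\text{and}\qquad\Lambda(w)^2\le\sum_jw_j^2+\sum_{i\ne j}\tau_iw_iw_j .
\]
\item[(iii)] Suppose that $0<\Delta_j<\infty$ and $w_j>0$ for all $j$. Then $\Lambda(w)$ is the least $L$ such that
\[
d(f(x),f(y))\le\tau_0(f)\,L\,\max_j\frac{d(x_j,y_j)}{w_j}
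\]
for all $f,x,y$ as in {\rm(i)}. This remains true if all the cones are required to be $\R^2_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\osc h=\max h-\min h$. We use two elementary facts. First, for $a\ge b$ we have $\tanh a-\tanh b\le2\tanh\frac{a-b}2$. Second, subtracting from $h$ the midpoint of its range gives
\begin{equation}\label{eq:cov}
|\Cov(h,S)|\le\tfrac12\osc(h)\,\E|S-\E S|.
\end{equation}

(i) It suffices to treat $J=\{1,\dots,m\}$. Indeed, in general we apply this case to $x$ and the tuple $z$ that agrees with $y$ on $J$ and with $x$ elsewhere, and then apply \eqref{eq:GT} to $z$ and $y$.

Choose $w_j>\delta_j$ and put $\varepsilon_j=(w_j-\delta_j)/2$. After rescaling $y_j$ we have $e^{\varepsilon_j}x_j\preceq y_j\preceq e^{w_j-\varepsilon_j}x_j$. The vectors
\[
c_j^{+1}=\frac{y_j-x_j}{e^{w_j}-1},\qquad c_j^{-1}=\frac{e^{w_j}x_j-y_j}{e^{w_j}-1}
\]
then belong to $P_j$, and $x_j=c_j^{-1}+c_j^{+1}$, $y_j=c_j^{-1}+e^{w_j}c_j^{+1}$. Let $c^\sigma=(c_1^{\sigma_1},\dots,c_m^{\sigma_m})$ and $S=S_w$. For a functional $\phi$ as in \eqref{eq:dual}, relative to $\Gamma$ and $Q$, put
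\[
Z_\phi(s)=\sum_\sigma\phi(f(c^\sigma))\,e^{sS(\sigma)/2}.
\]
By multilinearity, $Z_\phi(0)=\phi(f(x))$ and $Z_\phi(1)=e^{-\sum_jw_j/2}\phi(f(y))$.

Fix two such functionals $\phi,\psi$ and $s\in[0,1]$. Let $v$ and $u$ be the probability measures proportional to the terms of $Z_\phi(s)$ and $Z_\psi(s)$. Put $\mu=(u+v)/2$ and $h=(v-u)/(v+u)$. Then $\E_\mu h=0$ and
\[
\frac{d}{ds}\log\frac{Z_\phi(s)}{Z_\psi(s)}=\tfrac12(\E_vS-\E_uS)=\Cov_\mu(h,S).
\]
By \eqref{eq:dual}, $\osc\log(v/u)\le\Delta_0(f)$. Since $h=\tanh(\frac12\log(v/u))$, we get $\osc h\le2\tau_0(f)$.

Next, apply the definition of $\Delta_j(f)$ to the tuples $c^{\sigma^{j+}}$ and $c^{\rho^{j-}}$, where $\sigma,\rho\in\{-1,1\}^m$. For all $\chi,\chi'\in\{\phi,\psi\}$ it gives
\[
\frac{\chi(f(c^{\sigma^{j+}}))}{\chi(f(c^{\sigma^{j-}}))}\cdot\frac{\chi'(f(c^{\rho^{j-}}))}{\chi'(f(c^{\rho^{j+}}))}\le e^{\Delta_j}.
\]
Thus the $j$-odds of $u$ and of $v$, taken together, differ by factors of at most $e^{\Delta_j}$. Each $j$-odds of $\mu$ lies between the corresponding ones of $u$ and $v$. Therefore $\mu\in\cM$.

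By \eqref{eq:cov}, the derivative above is at most $\tau_0(f)\Lambda(w)$. Integrating over $[0,1]$ and taking the supremum over $\phi,\psi$, we obtain $d(f(x),f(y))\le\tau_0(f)\Lambda(w)$. Now let $w\to\delta$.

(ii) Let $\mu\in\cM$, $S=S_w$ and $D=\E|S-\E S|$. Let $b_j$ be the conditional expectation of $\sigma_j$ given the other coordinates. It is the hyperbolic tangent of half the logarithm of the $j$-odds, so $\osc b_j\le2\tau_j$. Since $\sigma_j-b_j$ is orthogonal to every function of the other coordinates,
\[
\Cov(\sigma_j,S)=w_j\,\E(1-b_j^2)+\Cov(b_j,S)\le w_j+\tau_jD .
\]
Multiplying by $w_j$ and summing gives
\[
D^2\le\Var S\le\sum_jw_j^2+D\sum_j\tau_jw_j,
\]
that is, $D\le N(w)$. For $i\ne j$, \eqref{eq:cov} also gives $\Cov(\sigma_i,\sigma_j)=\Cov(b_i,\sigma_j)\le\tau_i$. Expanding $\Var S$ proves the second upper bound.

For the lower bound we may assume that the $\Delta_j$ are finite, since $\Lambda$ increases with them and $N$ is continuous in the $\tau_j$. The uniform measure and Szarek's form of the Khinchin inequality \cite{Sz} give $\Lambda(w)\ge\|w\|_2/\sqrt2$. The measure proportional to $\cosh(\sum_j\Delta_j\sigma_j/4)$ has $j$-odds in $[e^{-\Delta_j/2},e^{\Delta_j/2}]$, so it belongs to $\cM$. It is the average of two product measures, under which $S$ has mean $\pm\sum_j\tau_jw_j$. Hence $\Lambda(w)\ge\sum_j\tau_jw_j$. Solving \eqref{eq:N}, we find $N\le\frac12(\Lambda+\sqrt{\Lambda^2+8\Lambda^2})=2\Lambda$.

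(iii) The constant $\Lambda(w)$ is admissible by (i) and monotonicity. Conversely, let $L$ be admissible, let $\mu_0\in\cM$, and let $\mu$ be the probability measure proportional to $\mu_0^a$, with $0<a<1$. Put $S=S_w$ and $g=\sign(S-\E_\mu S)$, and define $f$ with values in $\R^2$ by
\[
f(x)_\pm=\sum_\sigma\mu(\sigma)e^{\pm\varepsilon g(\sigma)}\prod_jx_j(\sigma_j).
\]
By Remark \ref{rem:tensor}, $\Delta_0(f)\le4\varepsilon$ and $\Delta_j(f)\le a\Delta_j+4\varepsilon$. So for small $\varepsilon>0$ the map satisfies the hypothesis of (i), and $\tau_0(f)\le\varepsilon$. Take $x_j=(1,1)$ and $y_j(\sigma_j)=e^{\eta w_j\sigma_j/2}$, so that $d(x_j,y_j)=\eta w_j$. Then
\[
\varepsilon L\ge\lim_{\eta\downarrow0}\frac{d(f(x),f(y))}{\eta}=\varepsilon\Cov_\mu(g,S)+O(\varepsilon^2)=\varepsilon\,\E_\mu|S-\E_\mu S|+O(\varepsilon^2).
\]
Divide by $\varepsilon$, let $\varepsilon\to0$ and then $a\to1$, and take the supremum over $\mu_0$.
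\end{proof}

\begin{remark}
The choice $J=\emptyset$ in \eqref{eq:main} is \eqref{eq:GT}, so the theorem is never weaker than that estimate. For $m=1$ and $J=\{1\}$ it is the classical inequality of Birkhoff and Hopf. The minimality of the coefficients in \eqref{eq:GT} is not contradicted, because the new bound is not linear in $\delta$. Part (iii) concerns a constant that is valid for all values of $\tau_0(f)$; it does not assert optimality for each fixed value.
\end{remark}

\subsection{The optimal constant for equal diameters}
Suppose now that $\Delta_1=\dots=\Delta_m=\Delta<\infty$, and write $\beta=\Delta/4$, $\tau=\tanh\beta$ and
\[
D_m(\Delta)=\Lambda(1,\dots,1).
\]
By Theorem \ref{thm:main}, $f$ has Lipschitz constant at most $\tau_0(f)D_m(\Delta)$ for the metric $\max_jd(x_j,y_j)$, and
\begin{equation}\label{eq:strict}
D_m(\Delta)\le\min\big\{\sqrt m+m\tau,\ \sqrt{m+m(m-1)\tau}\big\}.
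\end{equation}
In particular $D_m(\Delta)<m$ for all $m\ge2$.

To state the exact value, let $q^{s,\theta}$ be the probability vector on $\{0,\dots,m\}$ with
\[
q_k^{s,\theta}\ \propto\ \binom mk\exp\big(sk+\Delta\max\{k-\theta,0\}\big),\qquad s\in\R,\quad0\le\theta\le m .
\]
Let $T_m$ be a sum of $m$ independent uniform signs, and set
\[
R_m(\Delta)=\frac{\E\,|T_m|e^{\beta|T_m|}}{\E\,e^{\beta|T_m|}},\qquad G(t)=t+\frac{e^{-t^2/2}}{\int_{-\infty}^te^{-y^2/2}\,dy}.
\]

\begin{theorem}\label{thm:constant}
For all $m\ge1$ and $0\le\Delta<\infty$,
\begin{equation}\label{eq:exact}
D_m(\Delta)=\sup_{s,\theta}\ 2\sum_{k=0}^mq_k^{s,\theta}\Big|k-\sum_{l=0}^ml\,q_l^{s,\theta}\Big|
\end{equation}
and
\begin{equation}\label{eq:two}
R_m(\Delta)\le D_m(\Delta)\le\sqrt{m+1}\;G\big(\beta\sqrt{m+1}\big)+5 .
\end{equation}
As $m\to\infty$, both $R_m(\Delta)$ and $D_m(\Delta)$ equal $(1+o(1))\sqrt m\,G(\tau\sqrt m)$, uniformly in $\Delta$.
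\end{theorem}

The proof needs some properties of $G$.

\begin{lemma}\label{lem:G}
The number $G(t)$ is the mean of a random variable $Y$ with density proportional to $e^{ty-y^2/2}$ on $(0,\infty)$. Moreover, $0<G'\le1$ and $1/G$ is convex on $\R$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E Y=G(t)$ and $\E Y^2=1+tG(t)$. Hence $G'=\Var Y=1-G(G-t)$, which lies in $(0,1]$ because $G(t)>\max\{t,0\}$. Since $\E(Y-y\mid Y>y)=G(t-y)\le G(t)$ for $y\ge0$, we have
\[
\E Y^2=2\int_0^\infty G(t-y)\,\Prob(Y>y)\,dy\le2G(t)^2 .
\]
Thus $G'\le G^2$, and $r=1/G$ satisfies $-1\le r'<0$ and $r'=1-tr-r^2$. In particular $t+r>0$. Differentiating twice gives
\[
r'''+(t+2r)r''=-2r'(1+r')\ge0 .
\]
So $\Omega r''$ is nondecreasing, where $\Omega(t)=\exp\int_0^t(y+2r(y))\,dy$ is increasing. If $r''(t_0)<0$, it follows that $r''(t)\le r''(t_0)$ for all $t<t_0$. This is impossible, as $r'$ is bounded.
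\end{proof}

We also use two classical results. Newton's inequalities \cite{HLP} say that $e_k(z)/\binom mk$ is log-concave in $k$, where $e_k$ is the $k$-th elementary symmetric polynomial of $m$ positive numbers. Efron's theorem \cite{Ef} (see also \cite{SW}), for independent nondegenerate Bernoulli variables, says that the conditional expectation of a coordinatewise nondecreasing function given the sum is nondecreasing in the sum. The second step below is the cut criterion of Karlin and Novikoff \cite{KN}. For $\Delta=0$, the first two steps recover a comparison of Hoeffding \cite{Hoe}.

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Let $B$ be the number of positive coordinates of $\sigma$, so that $\sum_j\sigma_j=2B-m$. The measure proportional to $\exp(sB+\Delta\max\{B-\theta,0\})$ has all its odds in $[e^s,e^{s+\Delta}]$, and under it $B$ has law $q^{s,\theta}$. This proves ``$\ge$'' in \eqref{eq:exact}. The choice $s=-2\beta$, $\theta=m/2$ gives the measure proportional to $e^{\beta|2B-m|}$, and hence the lower bound in \eqref{eq:two}. Put $\ell_k=\log\frac{m-k}{k+1}$ for $0\le k<m$.

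\emph{Step 1: the law of $B$.} Let $\mu\in\cM$, and let $z_j$ be its least $j$-odds. Write $\mu(\sigma)=H(\sigma)\prod_{j:\sigma_j=1}z_j$. Then $H$ is coordinatewise nondecreasing and $He^{-\Delta B}$ is coordinatewise nonincreasing. We have $p_k:=\mu(B=k)=e_k(z)h_k$, where $h_k$ is the conditional expectation of $H$, given $B=k$, for independent signs with odds $z_j$. Efron's theorem, applied to $H$ and to $-He^{-\Delta B}$, gives $1\le h_{k+1}/h_k\le e^\Delta$. By Newton's inequalities there are therefore numbers $s_0\ge\dots\ge s_{m-1}$ such that
\[
s_k\le\log(p_{k+1}/p_k)-\ell_k\le s_k+\Delta .
\]

\emph{Step 2: comparison with $q^{s,\theta}$.} Choose a continuous nonincreasing function $s(\theta)$ on $[0,m]$ with $s(k+\frac12)=s_k$, and put $q=q^{s(\theta),\theta}$. The number $\log(q_{k+1}/q_k)-\ell_k$ equals $s(\theta)\le s_k$ if $k+1\le\theta$, and equals $s(\theta)+\Delta\ge s_k+\Delta$ if $k\ge\theta$. At most one $k$ falls in neither case, and it lies between the two ranges. So the sequence $q_k/p_k$ is first nonincreasing and then nondecreasing.

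For $\theta=0$ this sequence is nondecreasing, so the mean of $q$ is at least the mean $c$ of $p$. For $\theta=m$ the mean of $q$ is at most $c$. Choose $\theta$ for which it equals $c$.

If $q\ne p$, the set $I=\{k:q_k<p_k\}$ is a nonempty interval of integers. Let $F(k)=|k-c|$. Let $A$ be the affine function that agrees with $F$ at the ends of $I$, or a supporting line of $F$ at $I$ if $I$ is a point. Then $F\le A$ on $I$ and $F\ge A$ outside $I$. Thus
\[
\sum_kF(k)(q_k-p_k)=\sum_k(F(k)-A(k))(q_k-p_k)\ge0 .
\]
This completes the proof of \eqref{eq:exact}.

\emph{Step 3: the upper bound.} Let $B$ have law $q=q^{s,\theta}$ and mean $c$. Put $n=m+1$, $a=\lfloor c\rfloor$ and
\[
U_+=\E(B-a-1\mid B>a),\qquad U_-=\E(a-B\mid B\le a).
\]
The number $\alpha=\frac12\E|B-c|$ is the mean of both the positive and the negative part of $B-c$. Hence $\alpha\le\Prob(B>a)(1+U_+)$ and $\alpha\le\Prob(B\le a)(1+U_-)$, so that
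\begin{equation}\label{eq:harm}
\alpha\le\Big(\frac1{1+U_+}+\frac1{1+U_-}\Big)^{-1}.
\end{equation}
We have $\log(q_{k+1}/q_k)\in\ell_k+[s,s+\Delta]$ and
\[
\ell_k-\ell_{k+1}=\int_k^{k+1}\Big(\frac1{m-y}+\frac1{y+1}\Big)dy\ge\frac4n .
\]
Put $\eta_+=\ell_a+s+\Delta+2/n$ and $\eta_-=-\ell_a-s+2/n$. In the two conditional laws that define $U_\pm$, the ratio of the probability of $j+1$ to that of $j$ is then at most
\[
\exp\big(\eta_\pm-4(j+1)/n-2/n\big).
\]
If $Y_\pm$ has density proportional to $e^{\eta_\pm y-2y^2/n}$ on $(0,\infty)$, the same ratio for $\lfloor Y_\pm\rfloor$ is at least this quantity. Comparison of likelihood ratios gives
\[
U_\pm\le\E Y_\pm=\tfrac12\sqrt n\,G(t_\pm),\qquad t_\pm=\tfrac12\eta_\pm\sqrt n .
\]
The function $xy/(x+y)$ is increasing in $x,y>0$, and it grows by at most $1$ when both variables grow by $1$. So \eqref{eq:harm} and the convexity of $1/G$ give
\[
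\alpha\le1+\frac{\sqrt n}{2}\Big(\frac1{G(t_+)}+\frac1{G(t_-)}\Big)^{-1}\le1+\frac{\sqrt n}4\,G\Big(\frac{t_++t_-}2\Big).
\]
Here $(t_++t_-)/2=\beta\sqrt n+1/\sqrt n$. Since $G'\le1$, we get $4\alpha\le\sqrt n\,G(\beta\sqrt n)+5$. With \eqref{eq:exact}, this proves \eqref{eq:two}.

\emph{Step 4: asymptotics.} It suffices to consider sequences $(m,\Delta)$ with $m\to\infty$ along which $\tau\sqrt m$ has a limit $t\in[0,\infty]$. Suppose that $t<\infty$, so that $\beta\sqrt m\to t$ as well. The central limit theorem and the uniform bound $\E e^{\lambda T_m/\sqrt m}\le e^{\lambda^2/2}$ give $R_m/\sqrt m\to G(t)$. By \eqref{eq:two}, $D_m/\sqrt m$ has the same limit.

Suppose that $t=\infty$. Under the weight $\cosh(\beta T_m)$ the mean of $|T_m|$ is at least $m\tau$, as in the proof of Theorem \ref{thm:main}(ii). Since $e^{\beta y}/\cosh(\beta y)$ increases with $y$, also $R_m\ge m\tau$. By \eqref{eq:strict},
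\[
m\tau\le R_m\le D_m\le m\tau+\sqrt m .
\]
The claim follows because $G(y)/y\to1$ as $y\to\infty$.
\end{proof}

\section{A Perron--Frobenius theorem with quadratic conditions}\label{sec:PF}
Let $P_1,\dots,P_\nu$ be components of normal cones in Banach spaces $V_1,\dots,V_\nu$, and let $\cP=P_1\times\dots\times P_\nu$. We consider the system
\begin{equation}\label{eq:system}
f_i(x_1,\dots,x_\nu)=\lambda_ix_i,\qquad\lambda_i>0,\quad i=1,\dots,\nu .
\end{equation}
As in \cite{GT}, each $f_i$ is \emph{weakly multilinear}: it is a multilinear function of the variables in a nonempty set $I_i$ and does not depend on the others. We assume that $f_i(\cP)\subseteq P_i$. Let $\Lambda_i$ be the norm on $\R^{I_i}$ attached to the diameters $\Delta_j(f_i)$, $j\in I_i$. For $w\in\R_+^\nu$ put
\[
\Psi_i(w)=\min_{J\subseteq I_i}\Big(\tau_0(f_i)\Lambda_i(w_J)+\sum_{j\in I_i\setminus J}\kappa_j(f_i)w_j\Big).
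\]
The map $\Psi=(\Psi_1,\dots,\Psi_\nu)$ takes the place of the Lipschitz matrix $A_{ij}=\kappa_j(f_i)$ of \cite{GT}, where $A_{ij}=0$ for $j\notin I_i$.

\begin{theorem}[Perron--Frobenius]\label{thm:PF}
Suppose that there are $q<1$ and a positive vector $w$ with $\Psi_i(w)\le qw_i$ for all $i$. Then \eqref{eq:system} has exactly one solution $x^\star\in\cP$ whose entries are unit vectors. For every $x^{(0)}\in\cP$, the power sequence $x_i^{(n+1)}=f_i(x^{(n)})/\|f_i(x^{(n)})\|$ satisfies
\[
\max_i\frac{d(x_i^{(n)},x_i^\star)}{w_i}\le q^n\max_i\frac{d(x_i^{(0)},x_i^\star)}{w_i}.
\]
The hypothesis holds if $A$ has spectral radius $\rho(A)<1$. It also holds if, for some positive $w$,
\begin{equation}\label{eq:quad}
\sum_{j\in I_i}\Big(\tau_0(f_i)^2w_j^2+\tau_0(f_i)\tau_j(f_i)\,w_iw_j\Big)<w_i^2\qquad\text{for all }i .
\end{equation}
\end{theorem}

\begin{proof}
Each $\Psi_i$ is monotone and positively homogeneous. By Theorem \ref{thm:main}(i), the normalized map is therefore a $q$-contraction for the complete metric $\max_id(x_i,y_i)/w_i$ on tuples of unit vectors. Its fixed points are the normalized solutions of \eqref{eq:system}, so Banach's theorem proves the first assertions.

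If $\rho(A)<1$, then $w=\sum_{n\ge0}A^n\mathbf 1$ satisfies $\Psi(w)\le Aw=w-\mathbf 1$. Finally, by \eqref{eq:N}, the $i$-th inequality in \eqref{eq:quad} says that $\tau_0(f_i)N((w_j)_{j\in I_i})<w_i$. Thus $\Psi_i(w)<w_i$, by Theorem \ref{thm:main}(ii).
\end{proof}

\begin{remark}
The case $\rho(A)<1$ is the criterion of \cite[Theorem 4.6]{GT}. Condition \eqref{eq:quad} reaches further, also for maps that are not gradients. Let $K(\xi_0,\dots,\xi_m)$ be a positive cubical tensor with $\sum_{\xi_0}K(\xi)=1$, let $f$ be as in Remark \ref{rem:tensor}, and put $\tau=\tanh(\frac14\log\triangle_0(K))$. The columns $K(\cdot,\xi_1,\dots,\xi_m)$ are probability vectors at Hilbert distance at most $\log\triangle_0(K)$. Hence corresponding entries of two columns differ by a factor of at most $\triangle_0(K)$. It follows that $\triangle_j(K)\le\triangle_0(K)^2$ and $\tau_j(f)\le2\tau$. Taking $f_1=\dots=f_m=f$ and $w=\mathbf 1$, we see that $f(x,\dots,x)=x$ has a unique stochastic solution whenever $3m\tau^2<1$. With the same information, \eqref{eq:GT} requires $m\tau<1$.
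\end{remark}

\section{Application to systems of integral equations}\label{sec:integral}
\subsection{Uniqueness for positive kernels}
Let $\nu\ge2$. Let $X_1,\dots,X_\nu$ be compact Hausdorff spaces with finite Radon measures $\eta_j$ of full support, and let $K$ be a positive continuous function on their product. Define the cross-ratios $\triangle_j(K)$ by \eqref{eq:cross}, and put $\tau_j=\tanh(\frac14\log\triangle_j(K))$. Given real numbers $\alpha_{ij}$ and $\gamma_i\ne0$, we look for positive continuous functions $x_i$ and numbers $\lambda_i>0$ such that
\begin{equation}\label{eq:integral}
f_i(x)(\xi_i):=\int K(\xi)\prod_{j\ne i}x_j(\xi_j)^{\alpha_{ij}}\,d\eta_j(\xi_j)=\lambda_i\,x_i(\xi_i)^{\gamma_i},\qquad i=1,\dots,\nu .
\end{equation}
Solutions that differ by a rescaling of the $x_i$ are identified. For $\alpha_{ij}=1$ and $\gamma_i=p-1$, they are the positive $L^p$ singular vectors of $K$. The power sequence is now obtained by iterating $g_i=f_i^{1/\gamma_i}$ and normalizing.

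\begin{theorem}\label{thm:integral}
System \eqref{eq:integral} has a unique positive solution, and the power sequence converges to it linearly in the Hilbert metric from every positive starting point, under either of the following conditions.
\begin{enumerate}
\item[(a)] There are numbers $a_j$ with $|\alpha_{ij}|\le a_j$ for $i\ne j$ such that, with $\theta_j=a_j/|\gamma_j|$,
\[
\sum_{j\ne i}\theta_j(1+\theta_j)\,\tau_j^2<1\qquad\text{for all }i .
\]
\item[(b)] For some $\Delta$ we have $\triangle_j(K)\le e^\Delta$, $|\alpha_{ij}|\le1$ and $|\gamma_i|>\tanh(\Delta/4)\,D_{\nu-1}(\Delta)$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive continuous functions on $X_j$ form a component of a normal cone. Let $\tilde f_i$ be the multilinear operator obtained from $f_i$ by setting all exponents equal to one. The computation of Remark \ref{rem:tensor}, with integrals in place of sums, gives $\tau_0(\tilde f_i)\le\tau_i$ and $\tau_j(\tilde f_i)\le\tau_j$ for $j\ne i$. Raising functions to a power $a$ multiplies Hilbert distances by $|a|$. In case (b), Theorem \ref{thm:main} now shows that $g$ is a contraction for the metric $\max_jd(x_j,y_j)$.

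In case (a), we may increase the $\tau_j$ slightly so that all are positive. Theorem \ref{thm:main} gives
\[
d(g_i(x),g_i(y))\le w_i\,N\big((a_j\,d(x_j,y_j))_{j\ne i}\big),\qquad w_i=\tau_i/|\gamma_i| .
\]
So $g$ has Lipschitz constant at most $\max_iN((\theta_j\tau_j)_{j\ne i})$ for the metric $\max_jd(x_j,y_j)/w_j$. By \eqref{eq:N} and the hypothesis, this constant is less than one. In both cases Banach's theorem concludes the proof.
\end{proof}

For comparison, when $|\alpha_{ij}|=a_j$ the spectral condition of \cite[Theorem 5.2]{GT} amounts to $\sum_j\theta_j\tau_j/(1+\theta_j\tau_j)<1$. It is of first order in the $\tau_j$, whereas (a) is of second order. In the setting of (b) that theorem requires $|\gamma_i|>(\nu-1)\tanh(\Delta/4)$. By \eqref{eq:strict}, condition (b) is strictly weaker for every $\nu\ge3$ and $\Delta>0$.

\subsection{Sharpness of the threshold}
Let $\gamma_*(\nu,\Delta)$ be the infimum of the numbers $\gamma_0>0$ with the following property: for every $\gamma>\gamma_0$ and every kernel with $\max_j\triangle_j(K)\le e^\Delta$, system \eqref{eq:integral} with $\alpha_{ij}=1$ and $\gamma_i=\gamma$ has a unique positive solution.

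\begin{theorem}\label{thm:sharp}
Let $0<\Delta<\infty$, $\tau=\tanh(\Delta/4)$ and $m=\nu-1\ge1$. Then
\begin{equation}\label{eq:threshold}
\frac{\tau R_m(\Delta)}{1+\Prob(T_m=0)}\le\gamma_*(\nu,\Delta)\le\tau D_m(\Delta).
\end{equation}
For every $\gamma>0$ below the left side, a symmetric $2\times\dots\times2$ tensor in this class has at least three positive solutions. As $\nu\to\infty$, uniformly in $\Delta$,
\[
\gamma_*(\nu,\Delta)=(1+o(1))\;t\,G(t),\qquad t=\tau\sqrt{\nu-1}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:integral}(b). For the lower bound let $\beta=\Delta/4$, let $X_j=\{-1,1\}$ with the uniform probability measure, and set
\begin{equation}\label{eq:extremal}
K(\sigma)=\exp\big(\beta\,|\sigma_1+\dots+\sigma_\nu|\big).
\end{equation}
Changing one sign multiplies $K$ by a factor in $[e^{-2\beta},e^{2\beta}]$, so $\triangle_j(K)\le e^\Delta$. Write $T=T_m$. The functions $x_j(\sigma_j)=e^{y\sigma_j}$ solve \eqref{eq:integral} exactly when $F(y)=\gamma y$, where
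\[
F(y)=\frac12\log\frac{\E\,e^{\beta|T+1|+yT}}{\E\,e^{\beta|T-1|+yT}} .
\]
The function $F$ is odd and bounded. For $T\ne0$ we have $|T+1|=|T|+\sign T$. By the symmetry of $T$,
\[
F'(0)=\frac{\E\,Te^{\beta|T+1|}}{\E\,e^{\beta|T+1|}}
=\frac{\tau\,\E\,|T|e^{\beta|T|}}{\E\,e^{\beta|T|}+\tau\Prob(T=0)}\ge\frac{\tau R_m(\Delta)}{1+\Prob(T=0)} .
\]
If $0<\gamma<F'(0)$, the equation $F(y)=\gamma y$ has a positive root, a negative root and the root $0$. This proves \eqref{eq:threshold}. Since $\Prob(T_m=0)\to0$, the asymptotic formula follows from Theorem \ref{thm:constant}.
\end{proof}

\begin{remark}
Let $t_*\approx0.84$ be the positive solution of $tG(t)=1$, and consider Euclidean singular vectors, that is, $\gamma=1$. Fix $\varepsilon>0$ and let $\nu$ be large. Uniqueness and convergence hold for all kernels in the class if $\tau\sqrt\nu\le t_*-\varepsilon$. Uniqueness fails for \eqref{eq:extremal} if $\tau\sqrt\nu\ge t_*+\varepsilon$. For fixed $\nu$ we have only the two bounds \eqref{eq:threshold}. They would coincide for even $\nu$ if $D_m=R_m$ for odd $m$, which we have not proved.
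\end{remark}

\begin{remark}
The gain over \cite{GT} does not come from a better estimate of the mode ratios. Take \eqref{eq:extremal} with $\nu$ even, $\alpha_{ij}=1$ and $\gamma_i=1$. Let the arguments other than $x_i,x_j$ tend to coordinate vectors, half of each sign. The remaining matrix $e^{\beta|\sigma_i+\sigma_j|}$ has cross-ratio $e^\Delta$, so $\kappa_j(f_i)=\tau$ for all $i\ne j$. Even with the exact ratios, \cite[Theorem 4.6]{GT} thus applies only if $(\nu-1)\tau<1$. Theorem \ref{thm:integral}(a) applies whenever $2(\nu-1)\tau^2<1$.
\end{remark}

The improvement is already visible in order three.

\begin{example}
The Hilbert tensor $H(i,j,k)=1/(i+j+k-2)$, $1\le i,j,k\le n$, has cross-ratios $n(2n-1)/(3n-2)$ \cite[Example 5.4]{GT}. Its spectral norm is attained at nonnegative unit vectors. These solve \eqref{eq:integral} with $\alpha_{ij}=\gamma_i=1$ and are therefore positive. The condition $2\tau<1$ of \cite{GT} guarantees that the power sequence computes this norm for $n\le13$. By \eqref{eq:strict} and Theorem \ref{thm:integral}(b), it is enough that $2\tau^2(1+\tau)<1$. This holds for $n\le19$, where $\tau<0.563$.
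\end{example}

\end{document}
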